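\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\vep}{\varepsilon}
\newcommand{\dK}{d_{\mathrm K}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ESD}{ESD}

\begin{document}

\title[Berry--Esseen theorem for the Laplacian]{A Berry--Esseen theorem for the Laplacian of a generalized Wigner matrix}
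\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Laplacian matrices, variance profile, graphons, Kolmogorov distance, inhomogeneous random graphs}
\subjclass[2020]{60B20, 05C80, 60F05}

\begin{abstract}
In this article, we study the empirical spectral distribution of a Laplacian matrix with independent centered edge weights and a general variance profile. When the row sums of the variances lie between two positive constants, we prove a Berry--Esseen theorem. The Kolmogorov distance to a deterministic measure is bounded in every $L^p$, up to a constant, by the largest row sum of truncated third moments plus the largest standard deviation of a weight. Under the same condition on the row sums, the deterministic measure is a Lipschitz function of the profile in the cut metric, and the distance has exact order $N^{-1/2}$ for generalized Wigner matrices with bounded third moments. We then drop the lower bound on the row sums and assume, like Chatterjee and Hazra, only bounded variances, Lindeberg's condition and graphon convergence. We show that convergence holds almost surely and identify the limit by a fixed point equation. For every nonzero graphon the limit has, apart from an explicit mass at the origin, a density with Gaussian tails which is positive and analytic away from the origin.
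\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Put a weight on each edge of a graph with $N$ vertices, and let $A_N$ be the matrix of weights. Subtracting the row sums from the diagonal gives the Laplacian $\Delta_N$, also called a Markov matrix, which governs diffusion and electrical flow on the graph. We consider independent weights whose variances change from edge to edge, as in inhomogeneous Erd\H{o}s--R\'enyi graphs, block models and band matrices. We ask how fast the empirical spectral distribution (ESD) of the centered Laplacian approaches its limit, and what that limit looks like.

For $A_N$ itself a good deal is known. Shlyakhtenko \cite{Shl} described the limit under a variance profile through operator-valued free probability. Zhu \cite{Zhu} showed that convergence of the profile as a graphon is enough. The Stieltjes transform of the limit solves a quadratic vector equation, analysed by Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}. Their stability theory requires structural conditions on the profile, and the density can have edges and cusps.

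For the Laplacian with i.i.d.\ weights, Bryc, Dembo and Jiang \cite{BDJ} proved that the limit is the free convolution of the semicircle law and the Gaussian law. Ding and Jiang \cite{DJ} extended this to weights with a common variance, and Chakrabarty, Hazra, den Hollander and Sfragara \cite{CHHS} treated inhomogeneous Erd\H{o}s--R\'enyi graphs. Our starting point is the theorem of Chatterjee and Hazra \cite[Theorem 2.1]{CH}. Under bounded variances, Lindeberg's condition and convergence of the profile to a graphon $W$, the ESD converges weakly in probability to a symmetric measure. This measure is described by its moments, and its support is unbounded if $W$ is positive on a nonempty open set. Hazra and Malhotra \cite{HM} later proved a limit theorem for scale-free percolation. None of these results gives a rate.

The closest quantitative work is that of Huang and Landon \cite{HL}. They take weights with equal variances $1/N$ and $p$-th moments $O(N^{-1}q^{2-p})$ for all $p\ge3$, where $q$ is at least a positive power of $N$. They prove a local law and bulk universality, and they locate the bulk eigenvalues up to $N^{o(1)}/q$. For i.i.d.\ sub-Gaussian weights, Campbell, Luh and O'Rourke \cite{CLO} recently determined the fluctuations of the extreme eigenvalues. We know of no earlier rate for the ESD of the Laplacian under a general variance profile.

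\medskip
\noindent{\bf Main contribution of the article:} Our main result, Theorem~\ref{thm:BE}, is a non-asymptotic bound in the Kolmogorov distance. Its only structural assumption is that the row sums of the variances are bounded above and below. No connectivity or flatness of the profile is needed, and the weights need only two moments. With bounded third moments it turns the theorem of \cite{CH} into the estimate
\[
 \E\,\dK\big(\ESD(\Delta_N^0),\nu_W\big)\le C\big(N^{-1/2}+\delta_\Box(W_N,W)\big),
\]
in the notation of Section~\ref{sec:result}. The order $N^{-1/2}$ is optimal for each ensemble in this class. In the model of \cite{HL} we obtain $C/q$ for the distribution function on the whole line, without the factor $N^{o(1)}$. We do not study the finer spectral scales reached there. Under exactly the assumptions of \cite{CH}, we also prove almost sure convergence and describe the limit. In particular, its support is $\R$ for every nonzero graphon.

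The proof rests on two facts. First, the Gaussian variable produced by the row sums makes the limiting equation stable at all energies, for every profile with row sums bounded above and below (Lemmas~\ref{lem:gap} and~\ref{lem:stab}). For a constant profile this effect appears in \cite{Biane} and \cite[Lemma 3.4]{HL}. Second, placing an imaginary potential at one vertex gives an exact identity that treats the diagonal and off-diagonal entries together (Lemma~\ref{lem:id}). It replaces the Gaussianisation and decoupling steps of \cite{BDJ,CHHS,CH}, and is a resolvent version of the method of Stein and Tikhomirov \cite{Tik}. We combine these facts with known techniques: recursive moment estimates \cite{LS,HKR}, monotonicity in the spectral parameter \cite{BKY}, and a smoothing inequality of the type used by Bai \cite{Bai}.

\medskip
\noindent{\bf Outline of the article:} Section~\ref{sec:result} contains the definitions and the results, and Section~\ref{sec:examples} applies them to random graphs. The upper bounds and the description of the limit are proved in Section~\ref{sec:proof}, and the lower bounds in Section~\ref{sec:lower}. Two routine lemmas are proved in the Appendix.

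\section{The setup and the results}\label{sec:result}
\subsection{Laplacian matrix}
Let $\{h_{ij}:1\le i<j\le N\}$ be independent, real and centered, with finite variances. Put $h_{ji}=h_{ij}$ and $h_{ii}=0$. With $e_1,\dots,e_N$ the standard basis, define
\[
 H=\sum_{i<j}h_{ij}(e_i-e_j)(e_i-e_j)^T,\qquad s_{ij}=\E h_{ij}^2,\qquad d_i=\sum_j s_{ij}.
\]
Let $A_N=(X_{ij})$ be a generalized Wigner matrix, that is, a real symmetric matrix with independent entries on and above the diagonal and finite variances $\sigma_{ij}^2$. Its centered Laplacian
\[
 \Delta_N^0=N^{-1/2}(\Delta_N-\E\Delta_N)
\]
is the matrix $H$ with $h_{ij}=-(X_{ij}-\E X_{ij})/\sqrt N$.

We write $\ESD(H)$ for the uniform probability measure on the eigenvalues of $H$, counted with multiplicity. The Kolmogorov distance $\dK$ is the supremum distance between distribution functions, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$.

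\subsection{Profiles and the limiting equation}
A \emph{profile} is a bounded symmetric measurable function $W:[0,1]^2\to[0,\infty)$ whose degrees $d_x=\int W(x,y)\dd y$ are at most $1$. A \emph{graphon} is a profile with $W\le1$. We put $(Sf)_x=\int W(x,y)f_y\dd y$ and
\[
 d_\Box(W,W')=\sup_{I,J\subseteq[0,1]}\Big|\int_{I\times J}(W-W')\Big|.
\]
The cut metric $\delta_\Box$ is the infimum of $d_\Box$ over relabellings of $W'$ by measure preserving bijections. If $\max_i d_i\le1$, the profile $W_N$ of $H$ equals $Ns_{ij}$ on $I_i\times I_j$, where $I_1,\dots,I_N$ are consecutive intervals of length $1/N$.

Let $Z$ be a standard Gaussian variable. For $d\ge0$ and $\omega$ in the upper half-plane $\C^+$, put $g_d(\omega)=\E(\sqrt d\,Z-\omega)^{-1}$. For $z\in\C^+$ consider the equation
\begin{equation}\label{eq:sce}
 m_x(z)=g_{d_x}\big(z+(Sm(z))_x\big),\qquad x\in[0,1].
\end{equation}
By Lemma~\ref{lem:exist} it has a unique bounded solution with $\im m\ge0$, and there is a symmetric probability measure $\nu_W$ such that
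\[
 \int\frac{\nu_W(\mathrm dt)}{t-z}=\int_0^1m_x(z)\dd x .
\]
For $W\equiv1$, \eqref{eq:sce} is Pastur's equation \cite{Pastur} for the free convolution $\gamma_M$ of the semicircle law and the standard Gaussian law. For $W_N$ the solution takes a constant value $m_i$ on $I_i$. Removing a null set from $[0,1]$ does not affect \eqref{eq:sce} at the remaining points, so bounds on $d_x$ are needed only almost everywhere.

\subsection{Limiting spectral distribution}
The following are the assumptions of \cite{CH}, with their normalization.
\begin{enumerate}[label=\textbf{L.\arabic*}]
\item\label{L1} ({\bf Bounded variance}) $\sigma_{ij}^2\le1$ for all $i,j,N$.
\item\label{L2} ({\bf Lindeberg's condition}) For every $\theta>0$,
\[
 \frac1{N^2}\sum_{i,j}\E\Big[|X_{ij}-\E X_{ij}|^2\,\one\big(|X_{ij}-\E X_{ij}|\ge\theta\sqrt N\big)\Big]\to0 .
\]
\item\label{L3} ({\bf Graphon convergence}) $\delta_\Box(W_N,W)\to0$ for some graphon $W$.
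\end{enumerate}

\begin{theorem}\label{thm:limit}
Under \ref{L1}--\ref{L3}, $\ESD(\Delta_N^0)\to\nu_W$ weakly almost surely. If $d_*=\operatorname{ess\,sup}_xd_x>0$, then
\[
 \nu_W=\operatorname{Leb}\{x:d_x=0\}\,\delta_0+\rho(E)\dd E,
\]
where $\rho$ is real analytic and strictly positive on $\R\setminus\{0\}$, and
\[
 \lim_{|E|\to\infty}\frac{\log\rho(E)}{E^2}=-\frac1{2d_*}.
\]
If $\operatorname{ess\,inf}_xd_x>0$, then $\rho$ is real analytic and strictly positive on all of $\R$.
\end{theorem}

In particular, $\nu_W$ is the measure whose moments are computed in \cite{CH}.

\subsection{Rate of convergence}
We return to a general $H$, for which \ref{L1}--\ref{L3} are not assumed. Put
\[
 \beta_N=\max_i\sum_j\E\min\big(h_{ij}^2,|h_{ij}|^3\big).
\]

\begin{theorem}\label{thm:BE}
Let $\kappa\in(0,1]$ and $1\le p<\infty$. There is a constant $C=C(\kappa,p)$ such that, whenever $\kappa\le d_i\le1$ for all $i$,
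\[
 \big\|\dK\big(\ESD(H),\nu_{W_N}\big)\big\|_p\le C\Big(\beta_N+\max_{i,j}\sqrt{s_{ij}}\Big).
\]
\end{theorem}

The next result allows us to replace $W_N$ by its limit.

\begin{theorem}\label{thm:cut}
If the profiles $W$ and $W'$ have degrees at least $\kappa>0$, then the total variation distance between $\nu_W$ and $\nu_{W'}$ is at most $C(\kappa)\,\delta_\Box(W,W')$.
\end{theorem}

\subsection{Optimality of the rate}
The first lower bound below comes from fluctuations and the second from skewness.

\begin{theorem}\label{thm:lower}
Suppose that $0<\kappa\le d_i\le1$ for all $i$. There is $c=c(\kappa)>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\beta_N\le\kappa/2$, then $\|\dK(\ESD(H),\nu)\|_2\ge cN^{-1/2}$ for every deterministic probability measure $\nu$.
\item If $|h_{ij}|\le1$ and $\E h_{ij}^3\ge\frac12\E|h_{ij}|^3$ for all $i,j$, then for every deterministic symmetric probability measure $\nu$,
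\[
 \E\,\dK(\ESD(H),\nu)\ge\frac cN\sum_{i,j}\E|h_{ij}|^3 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:wigner}
Assume \ref{L1} and \ref{L3}. Suppose that $\E|X_{ij}-\E X_{ij}|^3\le M$ and $N^{-1}\sum_{j\ne i}\sigma_{ij}^2\ge\kappa>0$ for all indices and all $N$. Then
\[
 \E\,\dK\big(\ESD(\Delta_N^0),\nu_W\big)\le C\big(N^{-1/2}+\delta_\Box(W_N,W)\big),
\]
and for $N\ge4M^2/\kappa^2$,
\[
 cN^{-1/2}\le\E\,\dK\big(\ESD(\Delta_N^0),\nu_{W_N}\big)\le CN^{-1/2}.
\]
The constants $c,C>0$ depend only on $\kappa$ and $M$.
\end{corollary}

\begin{remark}
The lower bound on $d_i$ cannot simply be deleted from Theorem~\ref{thm:BE}. Put weights $\pm N^{-1/2}$ on a perfect matching. Then $\beta_N+\max\sqrt{s_{ij}}\to0$. However, $\ESD(H)$ has an atom of mass $1/2$ at the origin, while $\nu_{W_N}$ has a density.
\end{remark}

\section{Some examples}\label{sec:examples}
\subsection{Inhomogeneous Erd\H{o}s--R\'enyi graphs}
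Join $i$ and $j$ with probability $p_{ij}$, independently over pairs, and let $\Delta_N$ be the Laplacian of the resulting graph.

\begin{prop}
Suppose that $p_{ij}\le1/4$ and $\kappa k\le\sum_{j\neq i}p_{ij}\le k$ for all $i$, where $k\ge1$. Let $W_N$ be the profile given by $s_{ij}=p_{ij}(1-p_{ij})/k$. Then
\[
 \frac{c(\kappa)}{\sqrt k}\le\E\,\dK\Big(\ESD\Big(\frac{\Delta_N-\E\Delta_N}{\sqrt k}\Big),\nu_{W_N}\Big)\le\frac{C(\kappa)}{\sqrt k}.
\]
\end{prop}
\begin{proof}
Since $\nu_{W_N}$ is symmetric, we may change the sign of the matrix and take $h_{ij}=(A_N(i,j)-p_{ij})/\sqrt k$. Then $3\kappa/4\le d_i\le1$ and $|h_{ij}|\le k^{-1/2}$. Also
\[
 \E h_{ij}^3=\frac{s_{ij}(1-2p_{ij})}{\sqrt k}\ge\frac{s_{ij}}{2\sqrt k}\ge\frac12\E|h_{ij}|^3 .
\]
Now apply Theorems~\ref{thm:BE} and~\ref{thm:lower}(b).
\end{proof}

No growth of $k$ with $N$ is required here.

\subsection{Random weights on regular graphs}
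Take any simple $k$-regular graph, for instance a complete graph, a periodic band or a hypercube. Give its edges weights $X_{ij}/\sqrt k$, where the $X_{ij}$ are independent with mean $0$, variance $1$ and $\E|X_{ij}|^3\le M$. All degrees $d_i$ equal $1$, so the solution of \eqref{eq:sce} is constant in $x$ and $\nu_{W_N}=\gamma_M$. Theorem~\ref{thm:BE} gives
\[
 \E\,\dK(\ESD(H),\gamma_M)\le CM/\sqrt k
\]
with an absolute constant $C$.

\section{Proof of Theorems \ref{thm:limit}, \ref{thm:BE} and \ref{thm:cut}}\label{sec:proof}
Throughout, $z=E+\ii\eta$ with $\eta>0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $p$.

\subsection{Preparatory lemmas on the limiting equation}
For $d>0$ let $\varphi_d$ be the density of $\sqrt d\,Z$. We have
\begin{equation}\label{eq:gint}
 g_d(\omega)=\ii\int_0^\infty e^{\ii\omega\tau-d\tau^2/2}\dd\tau=d^{-1/2}g_1(\omega/\sqrt d).
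\end{equation}
Thus $g_d$ is entire, $\partial_dg_d=g_d''/2$, and $|g_1'|\le1$ on $\overline{\C^+}$. Integration by parts gives
\begin{equation}\label{eq:gder}
 |g_d^{(k)}(\omega)|\le C(\sqrt d+|\omega|)^{-k-1},\qquad k=0,1,2,\quad\im\omega\ge0,
\end{equation}
with $C$ absolute. This bound also holds for $g_0(\omega)=-1/\omega$. For $d>0$, the function $\pi^{-1}\im g_d$ is the Poisson integral of $\varphi_d$, so it is strictly positive on $\overline{\C^+}$.

The first lemma follows the approach of Helton, Rashid Far and Speicher \cite{HRS}.

\begin{lemma}\label{lem:exist}
For every profile, \eqref{eq:sce} has a unique bounded measurable solution with $\im m\ge0$. Each $m_x$ is the Stieltjes transform of a symmetric probability measure $\nu_x$. If $d_x=0$ then $\nu_x=\delta_0$, and otherwise $\nu_x$ has a density bounded by $(2\pi d_x)^{-1/2}$. If all degrees are at least $\kappa$, then $\|m\|_\infty\le C$ and
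\begin{equation}\label{eq:imm}
 ce^{-E^2/\kappa}\le\im m_x(z)\le C\big(e^{-E^2/4}+\eta\big),\qquad\eta\le1 .
\end{equation}
\end{lemma}
\begin{proof}
We use the Earle--Hamilton theorem \cite{EH}. It states that a holomorphic self-map of a bounded domain in a Banach space, whose image has positive distance from the complement, has a unique fixed point, and that all orbits converge to this point.

Apply it to $\omega\mapsto z+Sg_d(\omega)$ on the set of bounded measurable $\omega$ with $\inf\im\omega>\eta/2$ and $\|\omega-z\|_\infty<3/\eta$. The image satisfies $\im\omega\ge\eta$ and $\|\omega-z\|_\infty\le2/\eta$. This gives existence and uniqueness, with $m=g_d(\omega)$. The iterates started at $\omega=z$ are holomorphic in $z$, and hence so is $m_x$. Moreover $\im m_x>0$ and $-\ii\eta\, m_x(\ii\eta)\to1$ as $\eta\to\infty$, which gives $\nu_x$. By uniqueness $m_x(-\bar z)=-\overline{m_x(z)}$, so $\nu_x$ is symmetric. If $d_x=0$ then $m_x=-1/z$. Otherwise $\im m_x\le\pi\max\varphi_{d_x}$.

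Suppose that $\|Sm\|_\infty\le K$, $\eta\le1$ and $d_x>0$. Splitting the Poisson integral at distance $2$ from $\re\omega_x$ gives
\begin{equation}\label{eq:poisson}
 c_K\,\varphi_{d_x}(|E|+K+2)\le\im m_x\le\pi\varphi_{d_x}\big((|E|-K-2)_+\big)+\tfrac14\big(\eta+\|\im m\|_\infty\big).
\end{equation}
If all degrees are at least $\kappa$, then $\|m\|_\infty\le C$ by \eqref{eq:gder}, and \eqref{eq:imm} follows from \eqref{eq:poisson}.
\end{proof}

Write $g_d[\omega,\omega']=\E\big[(\sqrt dZ-\omega)^{-1}(\sqrt dZ-\omega')^{-1}\big]$ for the divided difference of $g_d$.

\begin{lemma}\label{lem:gap}
There is an absolute constant $c_0>0$ such that for $d\in[0,1]$ and $\omega,\omega'\in\C^+$,
\[
 |g_d[\omega,\omega']|\Big(\sqrt{\im\omega\,\im\omega'}+2c_0d\Big)\le\sqrt{\im g_d(\omega)\,\im g_d(\omega')}+\frac{c_0}2 .
\]
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
 \Gamma(\omega,\omega'):=\sqrt{\im g_d(\omega)\,\im g_d(\omega')}-|g_d[\omega,\omega']|\sqrt{\im\omega\,\im\omega'}\ge0 .
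\]
This settles $d=0$. Let $d=1$. Then $\Gamma$ is continuous on $\overline{\C^+}\times\overline{\C^+}$. It is positive in the interior, because $(Z-\bar\omega)^{-1}$ and $(Z-\omega')^{-1}$ are not proportional. It is positive on the boundary, because $\im g_1>0$.

By \eqref{eq:gder}, the set where $|g_1[\omega,\omega']|\ge1/4$ is compact. Choose $c_0$ such that $\Gamma\ge2c_0$ there. On this set the inequality follows from $|g_1[\omega,\omega']|\le1$, and off it from $\Gamma\ge0$. The same argument works with any smaller constant in place of $c_0$. For $0<d<1$, use the constant $c_0\sqrt d$ at the points $\omega/\sqrt d$ and $\omega'/\sqrt d$, and divide by $\sqrt d$.
\end{proof}

The next lemma does not require the perturbation to be small.

\begin{lemma}[Stability]\label{lem:stab}
Let all degrees be at least $\kappa$. For a bounded measurable $u:[0,1]\to\C^+$ put
\[
 \xi=u-z-Sg_d(u),\qquad\psi=|g_d(u)-m|.
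\]
Then $\|\psi\|_{L^1}\le C\|\xi\|_{L^1}$. Moreover there is $p_0=p_0(\kappa)\ge4$ such that, for the profile $W_N$ and a random $u$ that is constant on each $I_i$,
\[
 \max_i\|\psi_i\|_p\le C\max_i\|\xi_i\|_p,\qquad p\ge p_0 .
\]
\end{lemma}
\begin{proof}
Let $\omega=z+Sm$ and $v=\sqrt{\im m\,\im g_d(u)}+c_0$. Both $v$ and $Sv$ lie between $c$ and $C$. We have $S\im m\le\min(\im\omega,C)$ and $S\im g_d(u)\le\im u+|\xi|$. The Cauchy--Schwarz inequality therefore gives
\[
 Sv\le\sqrt{\im\omega\,\im u}+C\sqrt{|\xi|}+c_0d .
\]
At points where $C\sqrt{|\xi|}\le c_0\kappa$, Lemma~\ref{lem:gap} yields $|g_d[\omega,u]|\,Sv\le v-c_0/2\le(1-c)v$. We combine this with $\psi\le|g_d[\omega,u]|(S\psi+|\xi|)$. At the other points we use $\psi\le C\le C'|\xi|$. Hence at every point
\begin{equation}\label{eq:pointwise}
 \frac\psi v\le(1-c)\frac{S\psi}{Sv}+C|\xi|,
\end{equation}
with constants depending only on $\kappa$. Multiply by $v\,Sv$ and integrate. Since $\int v\,S\psi=\int\psi\,Sv$, the first claim follows.

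For the second claim, note that $(S\psi)_i/(Sv)_i$ is an average of the numbers $\psi_j/v_j$, with random weights bounded by $Cs_{ij}$. By Jensen's inequality its $L^p$ norm is at most $C^{1/p}\max_j\|\psi_j/v_j\|_p$. Choose $p_0$ with $(1-c)C^{1/p_0}<1$ and use \eqref{eq:pointwise}.
\end{proof}

\subsection{Preparatory lemmas on the resolvent}\label{sec:res}
In this subsection we assume that, for some $\vep\le1$ and all $i,j$,
\begin{equation}\label{eq:standing}
 \kappa\le d_i\le1,\qquad|h_{ij}|\le3,\qquad s_{ij}\le\vep^2,\qquad\sum_j\E|h_{ij}|^3\le\vep .
\end{equation}
We always take $\eta\ge\vep$ and $p\ge p_0$. Put
\[
 \ell=\log(1+1/\eta),\qquad w_{ij}=s_{ij}+\vep^{-1}\E|h_{ij}|^3,
\]
so that $\sum_jw_{ij}\le2$. Let $D$ be a deterministic real diagonal matrix. We need $D\ne0$ only in the proof of Lemma~\ref{lem:block}. Define
\[
 G=(H+D-z)^{-1},\qquad u_i=z+\sum_js_{ij}G_{jj},\qquad U_i=\im G_{ii}+|G_{ii}|\one(|G_{ii}|\ge c_1),
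\]
where $c_1=1/108$. We shall often use the Ward identity $\eta\sum_j|G_{ij}|^2=\im G_{ii}$.

Let $\mathcal A$ be the set of $a\in[0,\vep^2]^N$ with $\sum_ia_i\le1$. It contains the rows of $(s_{ij})$. With $m$ the solution for $W_N$, set
\begin{gather*}
 \Lambda(z)=\sup_{a\in\mathcal A}\Big\|\sum_ia_i(G_{ii}-m_i)\Big\|_p,\qquad
 \mathcal I(z)=\sup_{a\in\mathcal A}\Big\|\sum_ia_i\im G_{ii}\Big\|_p,\\
 B(z)=\frac\ell\eta\,\sup_{a\in\mathcal A}\Big\|\sum_ia_iU_i\Big\|_p .
\end{gather*}

\begin{lemma}\label{lem:id}
Fix $i$. For $\tau\ge0$ let $G^\tau=(H+D-z-\ii d_i\tau\,e_ie_i^T)^{-1}$ and
\[
 \phi_i=e^{\ii u_i\tau-d_i\tau^2/2},\qquad J_{ij}=h_{ij}(G^\tau_{ii}-G^\tau_{ij})+s_{ij}G^\tau_{ii}(G^\tau_{ii}+G_{jj}).
\]
Then
\[
 G_{ii}-g_{d_i}(u_i)=-\ii\int_0^\infty\phi_i\Big(\sum_{j\ne i}J_{ij}+D_{ii}G^\tau_{ii}\Big)\dd\tau .
\]
\end{lemma}
\begin{proof}
Write $x_\tau=G^\tau_{ii}$. By the $(i,i)$ entry of the equation defining $G^\tau$, the bracket equals $1+(u_i+\ii d_i\tau)x_\tau+d_ix_\tau^2$. Since $\partial_\tau x_\tau=\ii d_ix_\tau^2$, we have
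\[
 \partial_\tau(\phi_ix_\tau)=\ii\phi_i\big((u_i+\ii d_i\tau)x_\tau+d_ix_\tau^2\big).
\]
Integrate over $\tau$ and use \eqref{eq:gint}.
\end{proof}

We next compare $J_{ij}$ with a variable of mean zero. Fix $i\ne j$ and abbreviate $t=h_{ij}$, $s=s_{ij}$, $w=w_{ij}$ and $b=e_i-e_j$. Fix a deterministic real symmetric matrix $M$ and a number $t'$ with $|t'|\le2\sqrt s$. Put
\[
 \delta=t-t',\qquad\widetilde M=M+\delta\,bb^T .
\]
Until the end of the proof of Lemma~\ref{lem:edge}, the symbols $G,G^\tau,U_i,U_j$ are computed from $M$ in place of $H+D$, and a tilde means that $\widetilde M$ is used. Write
\[
 x=G_{ii},\quad y=G_{jj},\quad o=G_{ij},\qquad x_\tau=G^\tau_{ii},\quad k_\tau=e_i^TG^\tau b,\quad r_\tau=b^TG^\tau b,
\]
and define
\[
 J=t\tilde k_\tau+s\tilde x_\tau(\tilde x_\tau+\tilde y),\qquad J^0=tk_\tau+(s-t\delta)x_\tau(x_\tau+y).
\]
Since $\E t=0$ and $\E t\delta=s$, we have $\E J^0=0$. Finally, with $\|\cdot\|_{\rm tr}$ the trace norm, put
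\begin{gather*}
 \varrho=\eta\|\widetilde G-G\|_{\rm tr},\qquad\lambda=\frac1{\eta+\kappa\tau},\qquad L=(1+\tau)^2(1+\lambda),\\
 \Theta_{ij}=w_{ij}(U_i+U_j)+\eta|G_{ij}|^2 .
\end{gather*}

\begin{lemma}[One edge]\label{lem:edge}
We have $\varrho\le1$ and
\begin{equation}\label{eq:edge}
 \E|J-J^0|\le CL\,\frac\vep\eta\,\Theta_{ij},\qquad\E\big[|J^0|\varrho\big]\le CL\,\Theta_{ij}.
\end{equation}
If the $\{i,j\}$ blocks of $G^\tau$ and $\widetilde G^\tau$ have norm at most $K\ge1$ for all $\tau\geq0$ and all $\delta$, then also
\begin{equation}\label{eq:edgefine}
 \E|J-J^0|\le CLK^3\big(\vep w+s|o|\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $q=(1-\ii d_i\tau x)^{-1}$, so that $|q|\le1$. The rank one formula gives
\begin{equation}\label{eq:rank1}
 x_\tau=qx,\qquad k_\tau=x_\tau-qo,\qquad r_\tau=x_\tau+y-2qo+\ii d_i\tau qo^2 .
\end{equation}
Since $\im(1/x)\le-\eta$, we have $|x_\tau|\le\lambda$, and likewise $|\tilde x_\tau|\le\lambda$. Hence $|k_\tau|\le\lambda+|o|$. All the resolvents have norm at most $1/\eta$. The rank one formula also gives
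\begin{equation}\label{eq:rank2}
\begin{gathered}
 \tilde k_\tau=\frac{k_\tau}{1+\delta r_\tau}=k_\tau-\delta k_\tau\tilde r_\tau,\qquad
 \tilde r_\tau=\frac{r_\tau}{1+\delta r_\tau}=r_\tau-\delta r_\tau\tilde r_\tau,\\
 \tilde x_\tau=x_\tau-\delta k_\tau\tilde k_\tau,\qquad
 \tilde y=y-\delta(o-y)(\tilde o-\tilde y)=y-\frac{\delta(o-y)^2}{1+\delta r_0},
\end{gathered}
\end{equation}
and $\varrho=|\delta|\im r_0/|1+\delta r_0|$. It follows that $\varrho\le\min(1,2|\delta r_0|)\le4|\delta|/\eta$. By \eqref{eq:rank2},
\begin{equation}\label{eq:diff}
 J-J^0=-t\delta\big(k_\tau\tilde r_\tau-x_\tau(x_\tau+y)\big)+s\big(\tilde x_\tau(\tilde x_\tau+\tilde y)-x_\tau(x_\tau+y)\big).
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
 |J-J^0|+|J^0|\varrho\le C(\lambda+|o|)\frac{|t\delta|+s}\eta,\qquad
 |J^0|\le C(\lambda+|o|)\Big(|t|+\frac{|t\delta|+s}\eta\Big).
\end{equation}
Since $s^{3/2}\le\E|t|^3$, we also have
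\begin{equation}\label{eq:mom}
 \E|t\delta|\le3s,\qquad\E\big[(|t\delta|+s)|\delta|\big]\le C\vep w .
\end{equation}
Let $n=|x|+|y|+|o|$. We distinguish three cases.

\smallskip
\noindent\textbf{Case 1:} $(1+\tau)|o|>c_1$. Then $\lambda+|o|\le CL|o|^2$. By \eqref{eq:crude}, both expectations in \eqref{eq:edge} are at most $CLs|o|^2/\eta\le CL\vep|o|^2$, which suffices.

\smallskip
\noindent\textbf{Case 2:} $(1+\tau)|o|\le c_1$ and $|\delta|n>1/6$. Since $|\delta|\le6$, we have $n>3c_1$. Hence $\max(|x|,|y|)\ge c_1\ge|o|$, and so $n\le3(U_i+U_j)$. Thus $1\le18|\delta|(U_i+U_j)$, and \eqref{eq:crude} gives
\[
 |J-J^0|\le CL\eta^{-1}(|t\delta|+s)|\delta|(U_i+U_j),\qquad\varrho\le C|\delta|(U_i+U_j).
\]
By \eqref{eq:mom}, this event contributes at most $CL\vep\Theta_{ij}/\eta$ to $\E|J-J^0|$.

\smallskip
\noindent\textbf{Case 3:} $(1+\tau)|o|\le c_1$ and $|\delta|n\le1/6$. By \eqref{eq:rank1},
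\[
 |r_\tau|,|r_0|\le3n,\qquad|k_\tau|\le\min(n,1+\lambda),\qquad|k_\tau r_\tau-x_\tau(x_\tau+y)|\le4|o|n .
\]
The denominators in \eqref{eq:rank2} therefore have modulus at least $1/2$. This gives
\[
 |\tilde r_\tau-r_\tau|+|\tilde y-y|\le C|\delta|n^2,\qquad|\tilde x_\tau-x_\tau|\le2|\delta|\,n\min(n,1+\lambda).
\]
Inserting these bounds into \eqref{eq:diff} yields
\[
 |J-J^0|\le CL\big((|t\delta|+s)|\delta|n^2+|t\delta||o|n\big).
\]
The contribution to $\E|J-J^0|$ is at most $CL(\vep wn^2+s|o|n)$. Since $s\le\vep^2$, we have $s|o|n\le\vep sn^2+\vep|o|^2$. Since $|x|^2\le U_i/\eta$ and $|y|^2\le U_j/\eta$, the contribution is at most $CL\vep\Theta_{ij}/\eta$. In this case $\varrho\le2|\delta|\im r_0\le4|\delta|(U_i+U_j)$.

\smallskip
In Cases 2 and 3, the bounds on $\varrho$ together with \eqref{eq:crude} and \eqref{eq:mom} give
\[
 \E\big[|J^0|\varrho\big]\le CL(s+\vep w/\eta)(U_i+U_j)\le CL\Theta_{ij}.
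\]
This proves \eqref{eq:edge}.

Under the last assumption of the lemma, \eqref{eq:rank2} shows that $r_\tau$, $x_\tau$ and $y$ change by at most $CK^2|\delta|$. By \eqref{eq:rank1}, $|k_\tau r_\tau-x_\tau(x_\tau+y)|\le C(1+\tau)K^2|o|$. Now \eqref{eq:edgefine} follows from \eqref{eq:diff} and \eqref{eq:mom}.
\end{proof}

To use \eqref{eq:edgefine} we need a bound on the $\{i,j\}$ block that does not involve $h_{ij}$. Let $H^{(ij)}$ be $H$ with the rows and columns $i,j$ removed. Let $V$ be the $(N-2)\times2$ matrix with rows $(h_{ik},h_{jk})$, $k\ne i,j$. Put
\[
 Y_{ij}(z)=\eta+\eta\min_{\mathbf v\in\R^2,\,|\mathbf v|=1}\big|(H^{(ij)}-z)^{-1}V\mathbf v\big|^2,\qquad K_{ij}=1+\frac1{Y_{ij}} .
\]
These variables do not depend on $h_{ij}$. For $D=0$, Schur's formula shows that the inverse of the $\{i,j\}$ block of $G^\tau$ has imaginary part at most $-Y_{ij}$. So this block has norm at most $K_{ij}$, for every $\tau\geq0$ and every real value of $h_{ij}$.

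\begin{lemma}\label{lem:moment}
With $\|D\|_{\rm HS}$ the Hilbert--Schmidt norm,
\begin{equation}\label{eq:A}
 \Lambda\le C\vep\Big(B+B^{1/2}+B^{1/p}(\vep/\eta)^{1-2/p}+\ell\|D\|_{\rm HS}\Big).
\end{equation}
If $D=0$ and $\eta\le1$, then also
\begin{equation}\label{eq:B}
 \Lambda\le C\vep\,\ell\,\eta^{-1/2}\mathcal K^4,\qquad\text{where }\mathcal K=\max_{i\ne j}\|K_{ij}\|_{4p}.
\end{equation}
\end{lemma}
\begin{proof}
For $a\in\mathcal A$ put $\Xi=\sum_ia_i(G_{ii}-g_{d_i}(u_i))$. Each coordinate of $u-z-Sg_d(u)$ has this form. By Lemma~\ref{lem:stab}, $\Lambda\le C\sup_a\|\Xi\|_p$, so it is enough to bound $\|\Xi\|_p$. Let $T=\overline\Xi\,|\Xi|^{p-2}$. Note that
\begin{equation}\label{eq:tauint}
 |\phi_i|\le e^{-\eta\tau-\kappa\tau^2/2},\qquad\int_0^\infty(1+\tau)L\,e^{-\eta\tau-\kappa\tau^2/2}\dd\tau\le C\ell .
\end{equation}
Since $\sum_ia_i^2\le\vep^2$, Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:start}
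 \|\Xi\|_p^p\le\sum_{i\ne j}a_i\int_0^\infty\big|\E[T\phi_iJ_{ij}]\big|\dd\tau+C\ell\vep\|D\|_{\rm HS}\|\Xi\|_p^{p-1}.
\end{equation}

Fix $i\ne j$. Let $t'$ be independent of all the weights, with the law of $h_{ij}$ conditioned on $|h_{ij}|\le2\sqrt{s_{ij}}$. A hat indicates that $h_{ij}$ has been replaced by $t'$. We apply Lemma~\ref{lem:edge} conditionally on the hatted weights, with $M=\widehat H+D$. Then $\widetilde M=H+D$ and $J=J_{ij}$. Since $\E[\widehat T\hat\phi_iJ^0]=0$,
\begin{equation}\label{eq:split}
 \E[T\phi_iJ_{ij}]=\E[T\phi_i(J-J^0)]+\E[(T\phi_i-\widehat T\hat\phi_i)J^0].
\end{equation}
Put $\zeta=\vep^2/\eta$ and $X=|\Xi|+\zeta$. We have $|u_k-\hat u_k|\le\zeta\varrho$ for all $k$, and hence $|\Xi-\widehat\Xi|\le C\zeta\varrho$. As $\varrho\le1$, this gives $|T|\le C\widehat X^{p-1}$ and
\[
 |T\phi_i-\widehat T\hat\phi_i|\le Ce^{-\eta\tau-\kappa\tau^2/2}\,\zeta\varrho\,\big(\widehat X^{p-2}+\tau\widehat X^{p-1}\big).
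\]
By \eqref{eq:edge} and \eqref{eq:tauint},
\[
 \int_0^\infty\big|\E[T\phi_iJ_{ij}]\big|\dd\tau\le\frac{C\ell}\eta\,\E\Big[\widehat\Theta_{ij}\big(\vep\widehat X^{p-1}+\vep^2\widehat X^{p-2}\big)\Big].
\]
By Chebyshev's inequality, the law of the hatted weights has density at most $4/3$ with respect to the original law. We may therefore remove the hats on the right.

The Ward identity gives $\sum_{i\neq j}a_i\Theta_{ij}\le3\sum_ia_iU_i+\sum_j(\sum_ia_iw_{ij})U_j$, and the vector $(\frac12\sum_ia_iw_{ij})_j$ belongs to $\mathcal A$. By H\"older's inequality, the sum in \eqref{eq:start} is at most
\begin{equation}\label{eq:rec}
 C\vep B\big(\|\Xi\|_p+\zeta\big)^{p-1}+C\vep^2B\big(\|\Xi\|_p+\zeta\big)^{p-2}.
\end{equation}
If the last term of \eqref{eq:start} exceeds $\frac12\|\Xi\|_p^p$, then $\|\Xi\|_p\le C\ell\vep\|D\|_{\rm HS}$. Otherwise we absorb that term into the left side. Then for $\|\Xi\|_p\ge\zeta$ we get $\|\Xi\|_p\le C\vep(B+B^{1/2})$. For $\|\Xi\|_p<\zeta$ we get $\|\Xi\|_p^p\le C\vep^2B\zeta^{p-2}$, because $\zeta\le\vep$. This proves \eqref{eq:A}.

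For \eqref{eq:B}, we bound the first term of \eqref{eq:split} by \eqref{eq:edgefine} with $K=K_{ij}$. The Ward identity and $\im G_{ii}\le K_{ij}$ give
\[
 \sum_jK_{ij}^3\big(\vep w_{ij}+s_{ij}|G_{ij}|\big)\le\vep\sum_jw_{ij}K_{ij}^3+\vep\eta^{-1/2}\Big(\sum_js_{ij}K_{ij}^7\Big)^{1/2}.
\]
The right side has $L^p$ norm at most $C\vep\eta^{-1/2}\mathcal K^4$. We bound the second term of \eqref{eq:split} as before. Its part containing $\widehat X^{p-1}$ carries the coefficient $C\vep^2B$. So the coefficient $\vep B$ in \eqref{eq:rec} can be replaced by $\vep\ell\eta^{-1/2}\mathcal K^4+\vep^2B$. Hence
\[
 \|\Xi\|_p\le\zeta+C\vep\big(\ell\eta^{-1/2}\mathcal K^4+\vep B+B^{1/2}\big).
\]
Since $B\le2\ell\mathcal K/\eta$ and $\vep\le\eta\le1$, this proves \eqref{eq:B}.
\end{proof}

\begin{lemma}[A first estimate]\label{lem:weak}
Let $\eta\le1$ and $R=2/c_1+1$. Then
\begin{equation}\label{eq:star}
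 \Lambda(z)\le C\vep\big(1+\ell\|D\|_{\rm HS}\big)+C\,\frac{\ell^2\vep}\eta\sup_{|E'-E|\le R}\mathcal I(E'+\ii\eta).
\end{equation}
If moreover $\|D\|_{\rm HS}\le1/\eta$ and $\ell^2\vep/\eta\le c$, then for all $E\in\R$,
\begin{equation}\label{eq:weak}
 \Lambda(z)\le C\ell^2\vep/\eta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu_i$ be the spectral measure of $H+D$ at $e_i$. Its part outside $[E-R+1,E+R-1]$ contributes at most $c_1/2$ to $|G_{ii}|$. Hence
\[
 |G_{ii}|\one(|G_{ii}|\ge c_1)\le2\int_{|t-E|\le R-1}\frac{\mu_i(\mathrm dt)}{|t-z|}\le C\int_{|E'-E|\le R}\frac{\im G_{ii}(E'+\ii\eta)}{|E'-z|}\dd E' .
\]
For the last step, write $\im G_{ii}$ as a Poisson integral and keep only $|E'-t|\le\eta$, where $|E'-z|\le2|t-z|$. By Minkowski's inequality, $B\le C\ell^2\eta^{-1}\sup_{|E'-E|\le R}\mathcal I(E'+\ii\eta)$. Now \eqref{eq:A} gives \eqref{eq:star}.

We have $\mathcal I\le\|\im m\|_\infty+\Lambda\le C+\Lambda$, and $\sup_E\Lambda$ is finite. Taking the supremum over $E$ in \eqref{eq:star} gives \eqref{eq:weak}.
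\end{proof}

Integrating \eqref{eq:weak} over $\eta$ would lose powers of $\log(1/\vep)$. The next two lemmas remove this loss. Here $\eta_0>0$ is a small constant depending on $\kappa$ and $p$.

\begin{lemma}\label{lem:block}
If $\vep\le\eta\le\eta_0$ and $E^2\le\frac\kappa{50}\log\frac1\eta$, then $\mathcal K\le C\eta^{-0.1}$.
\end{lemma}
\begin{proof}
Call an event \emph{overwhelming} if, for every fixed $n$, it has probability at least $1-\eta^n$ once $\eta$ is small in terms of $\kappa$ and $n$. Since $Y_{ij}\ge\eta$, it suffices to show that the event $Y_{ij}(z)\ge c\eta^{0.1}$ is overwhelming. Put $\eta'=\eta^{0.94}$ and $z'=E+\ii\eta'$. The spectral theorem gives $Y_{ij}(z)\ge(\eta/\eta')Y_{ij}(z')$. So it suffices to show that
\begin{equation}\label{eq:goal}
 Y_{ij}(z')\ge c\eta^{0.04}
\end{equation}
is overwhelming.

\smallskip
\noindent\textbf{Part 1: Conditioning on the large entries.}
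Let $\theta=\eta'/4$, so that $\vep/\theta\le4\eta^{0.06}$. Call an entry of $V$ large if its modulus exceeds $\theta$. Let $\mathcal F_1$ be generated by the positions and values of the large entries. Let $H'$ be the Laplacian formed from the weights $h_{kl}$ with $k,l\notin\{i,j\}$. Then
\[
 H^{(ij)}=H'+D+D',
\]
where the diagonal matrix $D$ collects the large terms of $h_{ik}+h_{jk}$, and $\|D'\|\le\eta'/2$. Put $Q=(H'+D-z')^{-1}$. By the resolvent identity,
\begin{equation}\label{eq:compare}
 |Q\mathbf y|\le\tfrac32\big|(H^{(ij)}-z')^{-1}\mathbf y\big|\qquad\text{for every vector }\mathbf y .
\end{equation}
Since $|h_{ik}|\le3$, we have $\E\exp(\|V\|_{\rm HS}^2)\le C$. Hence the event $\|V\|_{\rm HS}\le\eta^{-1/4}$ is overwhelming, and so is $\|D\|_{\rm HS}\le1/\eta'$.

Let $v_{ik}=\Var(h_{ik}\mid\mathcal F_1)$ for $k\ne i,j$. These variables are independent and lie in $[0,s_{ik}]$. Moreover
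\[
 \E v_{ik}\ge s_{ik}-\theta^{-1}\E|h_{ik}|^3-2\theta^{-2}s_{ik}^2 .
\]
Thus $\sum_k\E v_{ik}\ge3\kappa/4$ for small $\eta$. As $\sum_ks_{ik}^2\le\eta^2$, Hoeffding's inequality shows that $\sum_kv_{ik}\ge\kappa/2$ is overwhelming.

The matrix $H'$ is independent of $\mathcal F_1$ and satisfies \eqref{eq:standing} with $\kappa/2$. By \eqref{eq:imm}, the solution $m'$ for its profile satisfies $\im m'_k(z')\ge ce^{-2E^2/\kappa}\ge c\eta^{0.04}$. Condition on $\mathcal F_1$ and, on the event $\|D\|_{\rm HS}\le1/\eta'$, apply \eqref{eq:weak} to $H'+D$ at $z'$ with $a_k=v_{ik}$. For every fixed $p'$, the conditional $L^{p'}$ norm of $\sum_kv_{ik}(Q_{kk}-m'_k)$ is at most $C(\kappa,p')\ell^2\eta^{0.06}$. By Markov's inequality, the event
\begin{equation}\label{eq:mass}
 \sum_kv_{ik}\im Q_{kk}\ge c\eta^{0.04}
\end{equation}
is overwhelming. The same holds with $j$ in place of $i$.

\smallskip
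\noindent\textbf{Part 2: Concentration in the small entries.}
Condition on $\mathcal F_1$ and $H'$, and assume \eqref{eq:mass} for both $i$ and $j$. The remaining entries of $V$ are independent and lie in $[-\theta,\theta]$. For a fixed unit vector $\mathbf v\in\R^2$, the variable $f_{\mathbf v}=\sqrt{\eta'}\,|QV\mathbf v|$ is a convex function of these entries, with Lipschitz constant $(\eta')^{-1/2}$. By the Ward identity, its conditional second moment is at least
\[
 \sum_k\big(\mathbf v_1^2v_{ik}+\mathbf v_2^2v_{jk}\big)\im Q_{kk}\ge c\eta^{0.04}.
\]
Talagrand's inequality \cite{Tal} states that a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by at least $t$ with probability at most $4e^{-t^2/16}$. For $f_{\mathbf v}$ this bound becomes $4e^{-t^2/\eta'}$. So the median is at least $c\eta^{0.02}-C\sqrt{\eta'}$, and the event $f_{\mathbf v}\ge c\eta^{0.02}$ is overwhelming.

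Take a union bound over an $\eta$-net of the unit circle. When $\|V\|_{\rm HS}\le\eta^{-1/4}$, the map $\mathbf v\mapsto f_{\mathbf v}$ is $\eta^{-3/4}$-Lipschitz. Hence $\min_{\mathbf v}f_{\mathbf v}\ge c\eta^{0.02}$ is overwhelming. Together with \eqref{eq:compare}, this gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $D=0$ and $\gamma=\kappa/1000$. For all $E\in\R$ and $\vep\le\eta\le\eta_0$, we have $\Lambda(z)\le C\vep\eta^{-1+\gamma}$.
\end{lemma}
\begin{proof}
If $E^2\le\frac\kappa{50}\log\frac1\eta$, then \eqref{eq:B} and Lemma~\ref{lem:block} give $\Lambda\le C\vep\ell\eta^{-0.9}$, which suffices.

Otherwise let $\alpha=\kappa/800$ and $\eta'=\eta^{1-\alpha}$, so that $\vep/\eta'\le\eta^\alpha$. For $|E'-E|\le2R$ and small $\eta$, we have $E'^2\ge\frac\kappa{100}\log\frac1\eta$. Then \eqref{eq:imm} gives $\|\im m(E'+\ii\eta')\|_\infty\le C\eta^{2\alpha}$. By \eqref{eq:weak},
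\[
 \mathcal I(E'+\ii\eta')\le C\ell^2\eta^\alpha,\qquad|E'-E|\le2R .
\]
Inserting this into \eqref{eq:star} at height $\eta'$ gives
\[
 \mathcal I(E'+\ii\eta')\le C\ell^4\eta^{2\alpha},\qquad|E'-E|\le R .
\]
The function $\eta\mapsto\eta\im G_{ii}(E'+\ii\eta)$ is increasing. Therefore $\mathcal I(E'+\ii\eta)\le C\ell^4\eta^\alpha$ for $|E'-E|\le R$. Finally, \eqref{eq:star} at height $\eta$ gives $\Lambda(z)\le C\vep\ell^6\eta^{-1+\alpha}$, and $\alpha>\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:BE}}
The following two lemmas are proved in the Appendix.

\begin{lemma}[Truncation]\label{lem:trunc}
To prove Theorem~\ref{thm:BE}, it suffices to show that $\|\dK(\ESD(H),\nu_{W_N})\|_p\le C\vep$ under \eqref{eq:standing}.
\end{lemma}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\mu,\nu$ be probability measures, and let $f$ be the difference of their Stieltjes transforms. If $\nu$ has a density bounded by $K$, then for every $y_0>0$,
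\[
 \dK(\mu,\nu)\le\int_{y_0}^\infty\sup_E|f(E+\ii y)|\dd y+CKy_0,
\]
with $C$ absolute.
\end{lemma}

Assume \eqref{eq:standing} and take $D=0$. We may suppose that $p\ge\max(p_0,10/\gamma)$. Put $f=N^{-1}\sum_i(G_{ii}-m_i)$. Since $\kappa\le N\vep^2$, the constant vector $\kappa/N$ lies in $\mathcal A$. Hence $\|f(z)\|_p\le\Lambda(z)/\kappa$.

We first need decay in $z$. From $zGe_i=GHe_i-e_i$ we get $|Ge_i|\le(1+|He_i|/\eta)/|z|$. Also $U_i\le(\eta+1/c_1)|Ge_i|^2$, and the $L^{2p}$ norm of $|He_i|$ is at most $C$ by Rosenthal's inequality. Therefore
\begin{equation}\label{eq:decay}
 B(z)\le C\,\frac\ell\eta\,\frac{(1+\eta)(1+1/\eta)^2}{|z|^2}.
\end{equation}

Let $\vep\le\eta\le\eta_0$. Then $B\le C\eta^{-4}E^{-2}$. For $|E|\ge\eta^{-4}$, \eqref{eq:A} gives $\Lambda^p\le C\vep^pB$. For $|E|\le\eta^{-4}$ we use Lemma~\ref{lem:local}. Together these give
\[
 \int_\R\Lambda^p\dd E\le C\vep^p\eta^{-4-p(1-\gamma)} .
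\]
Let $\eta\ge\max(\vep,\eta_0)$. Then $B\le C/(\eta|z|^2)$ by \eqref{eq:decay}, and \eqref{eq:A} gives $\Lambda^p\le C\vep^pB\eta^{2-p}$. Hence
\[
 \int_\R\Lambda^p\dd E\le C\vep^p\eta^{-p}.
\]

Since $|f|^p$ is subharmonic,
\[
 \sup_E|f(E+\ii y)|^p\le\frac4{\pi y^2}\int_{y/2}^{3y/2}\int_\R|f(E+\ii\eta)|^p\dd E\dd\eta .
\]
For $y\ge2\vep$ we conclude that
\[
 \Big\|\sup_E|f(E+\ii y)|\Big\|_p\le
 \begin{cases}C\vep\,y^{-1+\gamma-5/p},&y\le1,\\ C\vep\,y^{-1-1/p},&y\ge1.\end{cases}
\]
The integral of the right side over $(0,\infty)$ is at most $C\vep$. By Lemma~\ref{lem:exist}, $\nu_{W_N}$ has a density bounded by $(2\pi\kappa)^{-1/2}$. Lemma~\ref{lem:smooth} with $y_0=2\vep$ and Minkowski's inequality complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:cut}}
Primes refer to $W'$. Put $r=d_\Box(W,W')$. For bounded $f$ we have $\|(S-S')f\|_{L^1}\le8r\|f\|_\infty$, and in particular $\|d-d'\|_{L^1}\le Cr$. Take $u=z+S'm'$, so that $m'=g_{d'}(u)$. Both $u$ and $\omega=z+Sm$ are within $C$ of $z$. From $\partial_dg_d=g_d''/2$ and \eqref{eq:gder},
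\[
 \|g_d(u)-m'\|_{L^1}\le Cr(1+|z|)^{-3}.
\]
The error in Lemma~\ref{lem:stab} is $\xi=(S'-S)m'+S(m'-g_d(u))$, so $\|\xi\|_{L^1}\le Cr$. That lemma gives $\|g_d(u)-m\|_{L^1}\le Cr$. Since $u-\omega=\xi+S(g_d(u)-m)$, we also have $\|u-\omega\|_{L^1}\le Cr$. Applying \eqref{eq:gder} on the segment from $\omega$ to $u$, we obtain
\[
 \|m-m'\|_{L^1}\le Cr(1+|z|)^{-2}.
\]
By Stieltjes inversion, the two densities differ by at most $Cr/(1+E^2)$ almost everywhere. Integrate over $E$. Relabelling $W'$ does not change $\nu_{W'}$, by uniqueness, so we may replace $r$ by $\delta_\Box(W,W')$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}
\subsubsection{\textbf{Almost sure convergence}}
Let $H=\Delta_N^0$ and fix $z$ with $\eta\ge2$. By \ref{L2} there is a sequence $\theta_N\to0$ with $N^{-1}\sum_{i,j}\E[h_{ij}^2\one(|h_{ij}|>\theta_N)]\to0$. Let $\bar h_{ij}$ be $h_{ij}\one(|h_{ij}|\le\theta_N)$ minus its mean. Fix $\kappa\in(0,1)$, and let $H^\kappa$ have the weights
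\[
 h^\kappa_{ij}=\sqrt{1-\kappa}\,\bar h_{ij}+\sqrt{\kappa/N}\,\chi_{ij},
\]
where the $\chi_{ij}$ are independent uniform signs, independent of $H$. These weights tend to zero uniformly, and the degrees lie in $[\kappa/2,1]$. The profile converges in $\delta_\Box$ to $W^\kappa=(1-\kappa)W+\kappa$. By Theorems~\ref{thm:BE} and~\ref{thm:cut}, $\E\,\dK(\ESD(H^\kappa),\nu_{W^\kappa})\to0$.

Next,
\[
 \frac1N\E\Tr(H-H^\kappa)^2=\frac2N\sum_{i,j}\E(h_{ij}-h^\kappa_{ij})^2\le4\kappa+o(1).
\]
By the resolvent identity, the expected normalized traces of the two resolvents differ by at most $\sqrt\kappa+o(1)$. For $\im\omega\ge2$ we have $|g_d'|\le1/4$ and $|\partial_dg_d|\le1/8$. So the solutions of \eqref{eq:sce} for $W$ and $W^\kappa$ differ by at most $\kappa$. Letting $N\to\infty$ and then $\kappa\to0$ gives
\[
 N^{-1}\E\Tr G(z)\to\int_0^1m_x(z)\dd x .
\]

Changing one weight by $\delta$ changes $\Tr G$ by at most $\min(1/\eta,2|\delta|/\eta^2)\le\min(1,|\delta|)$. Reveal the weights one at a time. The resulting martingale has increments bounded by $1$ and total conditional variance at most $2\sum_{i<j}s_{ij}\le N$. By Freedman's inequality \cite{Fre}, a real martingale with these bounds deviates by at least $t$ with probability at most $2\exp(-t^2/(2N+2t))$. Apply this to the real and imaginary parts. The Borel--Cantelli lemma gives $N^{-1}(\Tr G-\E\Tr G)\to0$ almost surely. This holds simultaneously on a countable dense subset of $\{\eta\ge2\}$, which implies almost sure weak convergence to $\nu_W$.

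\subsubsection{\textbf{Analyticity and positivity}}
The decomposition of $\nu_W=\int_0^1\nu_x\dd x$ follows from Lemma~\ref{lem:exist}. After removing a null set, we may assume that all $d_x$ lie between the essential infimum and the essential supremum. Put $\omega=z+Sm$.

We begin with an $L^2$ bound, in the spirit of \cite{AEK}. Interpret $d^{-1/2}$ and $d^{-1}$ as $0$ where $d=0$. By \eqref{eq:gder}, almost everywhere,
\[
 |zm|\le|\omega m|+|m|\,S|m|\le C+Cd^{-1/2}S(d^{-1/2}).
\]
We have $(d^{-1/2}S(d^{-1/2}))^2\le S(d^{-1})$ and $\int S(d^{-1})\le1$. Hence $\|m\|_{L^2}\le C/|z|$. Since $W\le1$, it follows that
\begin{equation}\label{eq:Sm}
 |(Sm)_x|\le C\sqrt{d_x}/|z| ,
\end{equation}
with $C$ absolute. Thus $\sqrt{d_x}+|\omega_x|\ge c\min(|z|,|z|^2)$.

Let $\Omega=\{z\in\C^+:|z|\ge r\}$ with $r>0$, or $\Omega=\C^+$ if $\inf_xd_x>0$. In both cases there is $r'>0$ such that $\sqrt{d_x}+|\omega_x|\ge r'$ on $\Omega$. Constants may now depend on $r'$. By \eqref{eq:gder}, $m$ and $g_d'(\omega)$ are bounded on $\Omega$. For $v=\im m+c_0$, Lemma~\ref{lem:gap} gives
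\[
 |g_d'(\omega)|\,Sv\le v-c_0/2\le(1-c)v .
\]
By the Neumann series, $1-g_d'(\omega)S$ has an inverse of norm at most $C$ on bounded functions.

Moreover, $g_{d_x}$ is holomorphic and bounded by $C$ on the disc of radius $r'/10$ about $\omega_x$. For $\sqrt{d_x}\ge r'/2$ this follows from \eqref{eq:gint}. Otherwise $|\omega_x|\ge r'/2$, and the case $d_x=0$ is clear. For $d_x>0$ use \eqref{eq:gder} in the upper half-plane. At points $\zeta$ of the disc in the lower half-plane, use $g_d(\zeta)=\overline{g_d(\bar\zeta)}+2\pi\ii\varphi_d(\zeta)$ and $\re\zeta^2\ge r'^2/10$.

With these uniform bounds, the holomorphic implicit function theorem applies to \eqref{eq:sce} at each $z\in\Omega$. It gives a bounded holomorphic solution on a disc about $z$ whose radius does not depend on $z$. By uniqueness this solution agrees with $m$ near $z$. Hence $m$ continues analytically across $\R\setminus\{0\}$, and across all of $\R$ if $\inf_xd_x>0$. At these points
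\[
 \rho(E)=\frac1\pi\int_{\{d_x>0\}}\im g_{d_x}(\omega_x(E))\dd x ,
\]
which is strictly positive because $\im\omega_x(E)\ge0$.

\subsubsection{\textbf{Tails of the density}}
For large $|E|$, \eqref{eq:Sm} allows us to take $K=1$ in \eqref{eq:poisson}. Let $\eta\downarrow0$, and note that $\im m_x(E)=0$ when $d_x=0$. For $|t|\ge1$ the function $d\mapsto\varphi_d(t)$ is increasing on $(0,1]$. So for every $d'\in(0,d_*)$ and all large $|E|$,
\[
 c\operatorname{Leb}\{x:d_x>d'\}\,\varphi_{d'}(|E|+3)\le\rho(E)\le C\varphi_{d_*}(|E|-3).
\]
Take logarithms, divide by $E^2$, and let $|E|\to\infty$ and then $d'\uparrow d_*$. \qed

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:wigner}}\label{sec:lower}
For a pair $i<j$, let $b=e_i-e_j$ and let $H^0$ be the matrix with the weight $h_{ij}$ set to zero. Since $\E|H^0e_k|^2\le2$ for every $k$, we have $\E|H^0b|^2\le8$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
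Let $F=\Tr\arctan H$. By the Cauchy--Schwarz inequality,
\[
 \frac{\partial F}{\partial h_{ij}}=b^T(1+H^2)^{-1}b\ge\frac4{2+|Hb|^2}.
\]
For $|h_{ij}|\le1$ the right side is at least $4/(18+2|H^0b|^2)$. So $F$ is increasing in $h_{ij}$, and independence and Jensen's inequality give
\[
 \E[h_{ij}F]=\E\big[h_{ij}(F-F|_{h_{ij}=0})\big]\ge\tfrac2{17}\,\E\big[h_{ij}^2\one(|h_{ij}|\le1)\big].
\]
Summing over pairs, the covariance of $F$ with $\sum_{i<j}h_{ij}$ is at least $N(\kappa-\beta_N)/17\ge N\kappa/34$. This sum has variance at most $N/2$. Hence $\Var F\ge cN$. On the other hand, integration by parts gives $|F/N-\int\arctan\dd\nu|\le\pi\,\dK(\ESD(H),\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $z=\ii\eta$, where $\eta\ge4$ is an absolute constant chosen below. Put $F(H)=\re\Tr(H-z)^{-1}$. We pass from $H$ to $-H$ by changing the signs of the weights one at a time. At a given step let $t=h_{ij}$ be the current weight, and form $H^0$ from the current matrix. With $G=(H^0-z)^{-1}$, $r=b^TGb$ and $r'=b^TG^2b$, the rank one formula gives
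\[
 \Tr(H^0-tbb^T-z)^{-1}-\Tr(H^0+tbb^T-z)^{-1}=2tr'+\frac{2t^3r^2r'}{1-t^2r^2}.
\]
The first term on the right has mean zero. From $Gb=(GH^0b-b)/z$, $|r|\le2/\eta$ and $|r'|\le2/\eta^2$, we get
\[
 \frac{r^2r'}{1-t^2r^2}=\frac8{\eta^4}+O\Big(\frac{1+|H^0b|}{\eta^5}\Big).
\]
So this step increases $\E F$ by at least $16\eta^{-4}\E t^3-C\eta^{-5}\E|t|^3$, with $C$ absolute. For $\eta$ large this is at least $4\eta^{-4}\E|t|^3$. Since $F(-H)=-F(H)$,
\[
 -\E F(H)\ge\eta^{-4}\sum_{i,j}\E|h_{ij}|^3 .
\]
Now $F(H)/N$ is the integral of $E\mapsto E/(E^2+\eta^2)$ against $\ESD(H)$. This function is odd and has total variation $2/\eta\le1$. Its integral against the symmetric measure $\nu$ vanishes, so $|F(H)|/N\le\dK(\ESD(H),\nu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wigner}]
Here $\beta_N\le M/\sqrt N$ and $s_{ij}\le1/N$. Let $X=\dK(\ESD(\Delta_N^0),\nu_{W_N})$. Theorem~\ref{thm:BE} gives $\|X\|_4\le CN^{-1/2}$. The degree functions of two profiles differ in $L^1$ by at most twice their cut distance. So the degrees of $W$ are at least $\kappa$ almost everywhere, and Theorem~\ref{thm:cut} gives the first bound.

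For $N\ge4M^2/\kappa^2$, Theorem~\ref{thm:lower}(a) gives $\|X\|_2\ge cN^{-1/2}$. The lower bound on $\E X$ follows from $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$.
\end{proof}

\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $\vep=27(\beta_N+\max\sqrt{s_{ij}})$. We may assume $\vep\le1$, since $\dK\le1$. For each pair put
\[
 \bar h_{ij}=h_{ij}\one(|h_{ij}|\le1),\qquad\mu_{ij}=\E\bar h_{ij},\qquad\pi_{ij}=\E\big[h_{ij}^2\one(|h_{ij}|>1)\big].
\]
Then $|\mu_{ij}|\le\pi_{ij}$ and $s_{ij}-\Var\bar h_{ij}=\pi_{ij}+\mu_{ij}^2\le2\pi_{ij}$. Let $\chi_{ij}\in\{-1,0,1\}$ be independent symmetric variables, independent of $H$, with $\E\chi_{ij}^2=s_{ij}-\Var\bar h_{ij}$.

The weights $h^*_{ij}=\bar h_{ij}-\mu_{ij}+\chi_{ij}$ are centered and have variance exactly $s_{ij}$. They satisfy $|h^*_{ij}|\le3$ and $\E|h^*_{ij}|^3\le27\,\E\min(h_{ij}^2,|h_{ij}|^3)$. So the corresponding matrix $H_*$ satisfies \eqref{eq:standing} and has the same profile as $H$.

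The difference $H-H_*$ is the sum of two Laplacians. The first has weights $\mu_{ij}$, and its norm is at most $2\beta_N$. The second has rank at most $n_*$, the number of pairs with $|h_{ij}|>1$ or $\chi_{ij}\ne0$. This is a sum of independent indicators with mean at most $2N\beta_N$. Since $N\vep\ge\kappa$, we get $\|n_*\|_p\le C(N\beta_N+1)\le CN\vep$. Weyl's inequalities and the bound on the density of $\nu_{W_N}$ give
\[
 \dK(\ESD(H),\nu_{W_N})\le\dK(\ESD(H_*),\nu_{W_N})+C\beta_N+n_*/N . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $F$ be the difference of the distribution functions, and let $P_y(t)=y/(\pi(t^2+y^2))$. Then $\partial_y(F*P_y)(E)=\pi^{-1}\re f(E+\ii y)$, and $(F*P_y)(E)\to0$ as $y\to\infty$. Hence
\[
 \|F*P_{y_0}\|_\infty\le\frac1\pi\int_{y_0}^\infty\sup_E|f(E+\ii y)|\dd y .
\]
Choose an absolute constant $A$ with $\int_{-A}^AP_1=3/4$, and take any $r<\|F\|_\infty$. The distribution function of $\mu$ is increasing and that of $\nu$ is $K$-Lipschitz. So there is an interval of length $2Ay_0$ on which $\pm F\ge r-2AKy_0$, with a fixed sign. At its midpoint,
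\[
 |F*P_{y_0}|\ge\tfrac34(r-2AKy_0)-\tfrac14\|F\|_\infty .
\]
Letting $r\uparrow\|F\|_\infty$ gives $\|F\|_\infty\le2\|F*P_{y_0}\|_\infty+3AKy_0$.
\end{proof}

\end{document}
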